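\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dX}{\delta\mathbb X}
\newcommand{\XN}{\mathbb X^{\mathrm{NMPC}}}
\newcommand{\Ka}{K^{\mathrm{aux}}}

\title{\LARGE\bf A short stability proof for decentralised model predictive
control of input-coupled recurrent neural network models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Ravasio, Farina
and Ballarino on decentralised model predictive control of input-coupled
recurrent neural networks with Lipschitz activations. The theorem asserts
recursive feasibility and asymptotic stability, given compact invariant
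tubes, suitable terminal ingredients and incremental input-to-state stability
of the network under the tube feedback. In our proof, one chain of
inequalities gives both feasibility and cost decrease, and one estimate gives
both convergence and Lyapunov stability. The separate analysis of the
optimiser near the equilibrium is eliminated, and tubes with empty interior
are covered.
\end{abstract}

\section{INTRODUCTION}
A plant made of interacting units can be regulated by local controllers that
exchange no measurements, provided that each of them tolerates the actions of
the others. In model predictive control (MPC), a common way to achieve this
is to regard the interactions as bounded disturbances and to reject them with
the tube method of \cite{mayne2005}.

For linear networks, asymptotic stability of such a scheme is proved in
\cite{riverso2013}, and the link between local tubes and stability of the
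whole plant is examined in \cite{hernandez}. Ravasio, Farina and Ballarino
\cite{source} have recently carried the approach over to input-coupled
recurrent neural network (RNN) models. Their nonlinear MPC (NMPC) scheme is
recursively feasible and stabilising when the activations are Lipschitz, the
tubes and terminal ingredients are suitably designed, and the tube feedback
makes the network incrementally input-to-state stable ($\delta$ISS)
\cite[Theorem~1]{source}.

Their proof, the only one known to us, has five stages. It obtains a terminal
Lyapunov function by reference to \cite{ravasio2024}, builds shifted feasible
sequences, evaluates their cost, and deduces convergence from $\delta$ISS.
Lyapunov stability is then handled by a further argument: the optimiser is
identified on the product of the tubes centred at the equilibrium, by analogy
with \cite[Proposition~2]{mayne2005}, and an induction shows that this set is
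invariant and that a linear feedback acts on it.

Here the same theorem is proved under the same assumptions, with the last
stage removed. The point is to bound the input of the $\delta$ISS estimate by
the amount by which the optimal cost has yet to fall. Started at a late time,
the resulting estimate gives convergence; started at time zero, it gives
stability. The one extra fact needed, that the tubes contain the origin,
follows from convergence itself. Moreover, by adding up the local problems
and assigning infinite cost to constraint violations, we reduce the second
and third stages to a single chain of inequalities.

The individual tools are known. Monotonicity of the optimal cost in the
horizon, and the resulting bound by the terminal cost, are classical
\cite{mayne2000}, \cite[Chapter~2]{rawlings}; see \cite{lean} for a recent
treatment with extended real values. The weighted Lipschitz inequality comes
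from the proof of \cite[Theorem~2]{damico}. Restarting an input-to-state
estimate at a late time is a standard device \cite{jiang}, also used in
\cite{source}. Our contribution is their arrangement, and no result of these
works is invoked without proof.

Section~\ref{sec:problem} describes the plant, and Section~\ref{sec:nmpc}
recalls the controller and states the theorem. Section~\ref{sec:case} treats
an example with a degenerate tube, and Section~\ref{sec:concl} concludes. The
complete proof is in the Appendix.

\subsection*{Preliminaries}
We write $\norm{v}$ for the Euclidean norm and $\norm{v}_Q^2=v^\top Qv$. The
symbol $\oplus$ is the Minkowski sum, and
$\mathcal A\ominus\mathcal B=\{a: a+\mathcal B\subseteq\mathcal A\}$. The
classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

\begin{definition}[$\delta$ISS \cite{bayer}]\label{def:diss}
A system $x(k+1)=g(x(k),d(k))$ on $\R^n$, with inputs in a set $\mathcal D$,
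is $\delta$ISS if, for some $\beta\in\mathcal{KL}$ and
$\gamma\in\mathcal K_\infty$, any two of its trajectories satisfy, for all
$k\ge0$,
\begin{multline*}
\norm{x_a(k)-x_b(k)}\le\beta(\norm{x_a(0)-x_b(0)},k)\\
+\gamma\Big(\sup_{h\ge0}\norm{d_a(h)-d_b(h)}\Big).
\end{multline*}
\end{definition}

\section{PROBLEM STATEMENT}\label{sec:problem}
The setting and the numbering of the assumptions are those of \cite{source}.

\subsection{Plant decomposition}
Subsystem $i\in\mathcal M=\{1,\dots,M\}$ has a set of neighbours
$\mathcal N_i\subseteq\mathcal M\setminus\{i\}$ and obeys
\begin{equation}\label{eq:plant}
\begin{aligned}
x_i(k+1)&=f_i\big(A_ix_i(k)+B_{ii}u_i(k)+w_i(k)\big),\\
w_i(k)&=\textstyle\sum_{j\in\mathcal N_i}B_{ij}u_j(k),\\
y_i(k)&=C_ix_i(k),
\end{aligned}
\end{equation}
where $f_i:\R^{n_i}\to\R^{n_i}$ acts entry by entry. We put $B_{ij}=0$ for
$j\notin\mathcal N_i\cup\{i\}$.

\begin{ass}\label{as:lip}
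Every scalar component of every $f_i$ is the identity or a nonlinear,
globally Lipschitz function.
\end{ass}

Let $W_i$ be the diagonal matrix of the Lipschitz constants, with entry $1$
for the identity components. The outputs are to be driven to setpoints
$\bar y_i$ subject to $u_i\in\mathbb U_i$ and $y_i\in\mathbb Y_i$, where
$\mathbb U_i$ is a compact ellipsoid and $\mathbb Y_i$ a closed polyhedron.

\begin{ass}\label{as:eq}
There are $\bar x_i$ and $\bar u_i\in\mathbb U_i$, $i\in\mathcal M$, with
$C_i\bar x_i=\bar y_i\in\mathbb Y_i$ and $\bar x_i=f_i(\bar a_i)$, where
$\bar a_i=A_i\bar x_i+\sum_{j\in\mathcal M}B_{ij}\bar u_j$.
\end{ass}

\subsection{Deviation variables}
From now on, states, inputs, outputs and their constraint sets are measured
from $(\bar x_i,\bar u_i,\bar y_i)$. The model keeps the form
\eqref{eq:plant}, with $f_i$ replaced by
$a\mapsto f_i(a+\bar a_i)-f_i(\bar a_i)$. This preserves both the identity
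components and the Lipschitz constants. Thus, with no loss of generality, the
equilibrium is the origin and $f_i(0)=0$.

Fix sets $\mathbb W_i\supseteq\bigoplus_{j\in\mathcal N_i}B_{ij}\mathbb U_j$,
so that $w_i\in\mathbb W_i$ whenever the neighbours respect their input
constraints.

\section{THE DECENTRALISED NMPC ALGORITHM}\label{sec:nmpc}
\subsection{The local NMPC problem}
Controller $i$ predicts with the uncoupled model
\[
F_i(\hat x_i,\hat u_i)=f_i(A_i\hat x_i+B_{ii}\hat u_i)
\]
and applies
\begin{equation}\label{eq:law}
u_i=\hat u_i+K_i(x_i-\hat x_i).
\end{equation}
Its tube is a nonempty set $\dX_i\subseteq\R^{n_i}$, which determines the
tightened sets $\hat{\mathbb U}_i=\mathbb U_i\ominus K_i\dX_i$ and
$\hat{\mathbb Y}_i=\mathbb Y_i\ominus C_i\dX_i$. The tube is \emph{robust
positively invariant} (RPI) if, with $u_i$ as in \eqref{eq:law},
\begin{equation}\label{eq:rpi}
f_i(A_ix_i+B_{ii}u_i+w_i)-F_i(\hat x_i,\hat u_i)\in\dX_i
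\end{equation}
whenever $x_i-\hat x_i\in\dX_i$, $\hat u_i\in\hat{\mathbb U}_i$ and
$w_i\in\mathbb W_i$.

\begin{ass}\label{as:tight}
For every $i$, $0\in\hat{\mathbb U}_i$ and $0\in\hat{\mathbb Y}_i$.
\end{ass}

Let $N\ge1$ and
$l_i(\hat x_i,\hat u_i)=\norm{\hat x_i}^2_{\Lambda_{\mathrm x,i}}
+\norm{\hat u_i}^2_{\Lambda_{\mathrm u,i}}$, with positive definite weights.
At the state $x_i$, the local problem is
\begin{equation}\label{eq:ocp}
\begin{aligned}
\mathbb P_i(x_i)=\min_{z,v}\ &\sum_{\tau=0}^{N-1}l_i(z_\tau,v_\tau)
 +\norm{z_N}_{S_i}^2\\
\text{subject to}\ \ &x_i-z_0\in\dX_i,\quad z_N\in\mathbb X_{\mathrm f,i},\\
&z_{\tau+1}=F_i(z_\tau,v_\tau),\quad v_\tau\in\hat{\mathbb U}_i,\\
&C_iz_\tau\in\hat{\mathbb Y}_i\qquad(0\le\tau<N),
\end{aligned}
\end{equation}
with $\mathbb P_i(x_i)=+\infty$ if it is infeasible. At time $k$, the
controller takes any minimiser for $x_i(k)$ and uses
$(\hat x_i(k),\hat u_i(k))=(z_0,v_0)$ in \eqref{eq:law}.

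\subsection{Terminal ingredients}
In \eqref{eq:ocp}, $S_i$ is symmetric positive definite and
$\mathbb X_{\mathrm f,i}=\{z:\norm{z}_{S_i}^2\le\gamma_{\mathrm f,i}\}$, with
$\gamma_{\mathrm f,i}>0$.

\begin{ass}\label{as:term}
For every $i$ there is a gain $\Ka_i$ such that:
\begin{itemize}
\item[(i)] $\Ka_i\mathbb X_{\mathrm f,i}\subseteq\hat{\mathbb U}_i$ and
$C_i\mathbb X_{\mathrm f,i}\subseteq\hat{\mathbb Y}_i$;
\item[(ii)] the rows of $S_i$ that correspond to nonlinear components of
$f_i$ vanish off the diagonal, and $\Phi_i=W_i(A_i+B_{ii}\Ka_i)$ satisfies
\begin{equation}\label{eq:lmi}
S_i-\Phi_i^\top S_i\Phi_i\succeq
\Lambda_{\mathrm x,i}+(\Ka_i)^\top\Lambda_{\mathrm u,i}\Ka_i.
\end{equation}
\end{itemize}
\end{ass}

\subsection{Main result}
Dropping the index $i$ denotes stacking for vectors and maps, the Cartesian
product for sets, and the block-diagonal arrangement for matrices. The one
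exception is the full block matrix $B=[B_{ij}]$. Equations \eqref{eq:plant}
and \eqref{eq:law} become
\begin{equation}\label{eq:coll}
\begin{aligned}
x(k+1)&=f\big((A+BK)x(k)+d(k)\big),\\
d(k)&=B\big(\hat u(k)-K\hat x(k)\big).
\end{aligned}
\end{equation}
The input $d$ ranges over
$\mathcal D=\{B(\hat u-K\hat x):\hat u\in\hat{\mathbb U},\,
C\hat x\in\hat{\mathbb Y}\}$, which contains $0$ by
Assumption~\ref{as:tight}.

\begin{ass}\label{as:diss}
The gains and tubes are such that:
\begin{itemize}
\item[(i)] each $\dX_i$ is compact and RPI, and each local loop
\eqref{eq:plant}--\eqref{eq:law} is $\delta$ISS;
\item[(ii)] system \eqref{eq:coll}, with input $d\in\mathcal D$, is
$\delta$ISS.
\end{itemize}
\end{ass}

The sets $\dX_i$ and $\hat{\mathbb U}_i$ are then compact,
$\hat{\mathbb Y}_i$ and $\mathbb X_{\mathrm f,i}$ are closed, and $F_i$ is
continuous. Hence the feasible set of \eqref{eq:ocp} is compact, and a
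minimiser exists whenever that set is nonempty.

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{th:main}
Under Assumptions~\ref{as:lip}--\ref{as:diss}, let $\XN$ be the set of states
$x$ at which all $M$ problems \eqref{eq:ocp} are feasible. For every choice
of minimisers:
\begin{itemize}
\item[(i)] if $x(0)\in\XN$, then $x(k)\in\XN$, $u(k)\in\mathbb U$ and
$y(k)\in\mathbb Y$ for all $k\ge0$;
\item[(ii)] the equilibrium is asymptotically stable, with region of
attraction $\XN$. That is, $\XN$ is a neighbourhood of the origin,
$(x(k),u(k),y(k))\to0$ for every $x(0)\in\XN$, and
$\sup_k\norm{(x(k),u(k),y(k))}\to0$ as $x(0)\to0$.
\end{itemize}
\end{theorem}

The Appendix contains the proof. It makes no use of the local $\delta$ISS
property in Assumption~\ref{as:diss}-(i), which is listed only to match
\cite{source}.

\section{CASE STUDY}\label{sec:case}
The last stage of the proof in \cite{source} concerns initial states in
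$\dX$, where the controller reduces to $u=Kx$. This yields Lyapunov stability
when $\dX$ is a neighbourhood of the origin, as it is for the ellipsoids
designed in that paper. The assumptions of the theorem also allow other
tubes. Consider the cascade
\begin{align*}
x_1(k+1)&=\tanh\big(\tfrac12x_1(k)+u_1(k)\big),\\
x_2(k+1)&=\tanh\big(\tfrac12x_2(k)+u_2(k)+\tfrac14u_1(k)\big),
\end{align*}
with $y_i=x_i$ and $\mathbb U_i=\mathbb Y_i=[-1,1]$. Take $N=1$,
$K_i=\Ka_i=0$, unit stage weights, $S_i=\tfrac43$,
$\gamma_{\mathrm f,i}=\tfrac13$, and
\[
\mathbb W_1=\dX_1=\{0\},\quad \mathbb W_2=[-\tfrac14,\tfrac14],\quad
\dX_2=[-\tfrac12,\tfrac12].
\]
Since $\tanh$ is $1$-Lipschitz, the dynamics contract state differences by a
factor $\tfrac12$, and Assumption~\ref{as:diss} follows. Moreover,
$\hat{\mathbb U}_i=[-1,1]$,
$\mathbb X_{\mathrm f,i}=[-\tfrac12,\tfrac12]\subseteq\hat{\mathbb Y}_i$, and
\eqref{eq:lmi} holds with equality. All the assumptions are thus met.

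For small $x_1\ne0$, the first controller minimises
$v^2+\tfrac43\tanh^2(\tfrac12x_1+v)$. The point $v=0$ is interior to the
feasible set and the derivative there is nonzero, so $u_1\neq K_1x_1$. There
is therefore no neighbourhood of the origin on which $u=Kx$. The proof in the
Appendix applies to this case unchanged.

\section{CONCLUSIONS}\label{sec:concl}
Under the assumptions of \cite{source}, recursive feasibility and asymptotic
stability of the decentralised scheme follow from the chain \eqref{eq:chain}
and the estimate \eqref{eq:key} below. Neither the form of the optimiser near
the equilibrium nor an interior point of the tubes is required.

\appendix
\subsection{Proof of the main result}
\textit{Proof of Theorem~\ref{th:main}.}
We absorb the constraints into the costs. Let
$\ell(z,v)=\sum_il_i(z_i,v_i)$ if $v\in\hat{\mathbb U}$ and
$Cz\in\hat{\mathbb Y}$, let $V_0(z)=\norm{z}_S^2$ if
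$z\in\mathbb X_{\mathrm f}$, and let both be $+\infty$ otherwise. Define
\begin{equation}\label{eq:bellman}
V_{t+1}(z)=\inf_v\big\{\ell(z,v)+V_t(F(z,v))\big\},
\end{equation}
so that $V_t(z)$ is the optimal cost of a $t$-step nominal trajectory from
$z$. The local problems have no decision variable in common, hence
\begin{equation}\label{eq:value}
\mathbb P(x):=\sum_i\mathbb P_i(x_i)=\inf\{V_N(z):x-z\in\dX\},
\end{equation}
and $\XN=\{x:\mathbb P(x)<\infty\}$. There are three steps: we show that
$V_t$ is nonincreasing in $t$, then prove (i), then prove (ii).

\smallskip\noindent
1. By Assumption~\ref{as:term}-(ii), $\norm{\cdot}_{S_i}^2$ is a quadratic
form in the identity coordinates plus a positively weighted sum of squares of
the other coordinates. Since $f_i(0)=0$, Assumption~\ref{as:lip} gives
$\norm{f_i(a)}_{S_i}\le\norm{W_ia}_{S_i}$ for all $a$. Thus, for
$v_i=\Ka_iz_i$, \eqref{eq:lmi} yields
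\[
l_i(z_i,v_i)+\norm{F_i(z_i,v_i)}_{S_i}^2\le\norm{z_i}_{S_i}^2 .
\]
If $z\in\mathbb X_{\mathrm f}$, this shows that
$F(z,v)\in\mathbb X_{\mathrm f}$, while $\ell(z,v)$ is finite by
Assumption~\ref{as:term}-(i). Summing over $i$ gives $V_1(z)\le V_0(z)$, an
inequality that is trivial for $z\notin\mathbb X_{\mathrm f}$. As the
recursion \eqref{eq:bellman} preserves order,
\begin{equation}\label{eq:mono}
V_N\le V_{N-1}\le\dots\le V_0 .
\end{equation}

\smallskip\noindent
2. Write $p_k=\mathbb P(x(k))$ and suppose that $p_k<\infty$. Since
$x(k)-\hat x(k)\in\dX$, the tightened constraints give $u(k)\in\mathbb U$ and
$y(k)\in\mathbb Y$. Hence $w(k)\in\mathbb W$, and by \eqref{eq:rpi} the point
$z^+=F(\hat x(k),\hat u(k))$ satisfies $x(k+1)-z^+\in\dX$. By
\eqref{eq:value} and \eqref{eq:mono},
\begin{equation}\label{eq:chain}
\begin{aligned}
p_{k+1}\le V_N(z^+)&\le V_{N-1}(z^+)\\
&\le p_k-\ell(\hat x(k),\hat u(k)),
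\end{aligned}
\end{equation}
the last expression being the cost of the remaining $N-1$ steps of the
minimisers chosen at time $k$. In particular $p_{k+1}<\infty$, and (i)
follows by induction.

\smallskip\noindent
3. Let $x(0)\in\XN$. Such states exist, since the zero trajectory is feasible
at every point of $\dX$. By \eqref{eq:chain}, $p_k$ decreases to a limit
$p_\infty\ge0$. If $\lambda>0$ is the least eigenvalue of the stage weights,
then for $k\ge j$
\begin{equation}\label{eq:nominal}
\lambda\norm{(\hat x(k),\hat u(k))}^2\le p_k-p_{k+1}\le p_j-p_\infty .
\end{equation}
Therefore $\norm{d(k)}\le c\sqrt{p_j-p_\infty}$ for $k\geq j$, where $c$
depends only on $B$, $K$ and $\lambda$. Comparing \eqref{eq:coll}, from time
$j$ on, with its zero trajectory, Assumption~\ref{as:diss}-(ii) gives, for
$k\ge j$,
\begin{equation}\label{eq:key}
\norm{x(k)}\le\beta(\norm{x(j)},k-j)+\gamma\big(c\sqrt{p_j-p_\infty}\big).
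\end{equation}

Letting $k\to\infty$ and then $j\to\infty$ in \eqref{eq:nominal} and
\eqref{eq:key} shows that $x(k)$, $\hat x(k)$ and $\hat u(k)$ tend to zero.

The closed set $\dX$ contains every $x(k)-\hat x(k)$, so it contains $0$. We
may thus take $z=x$ in \eqref{eq:value}, and obtain
$\mathbb P\le V_N\le V_0$ everywhere. Hence $\XN$ contains the neighbourhood
$\mathbb X_{\mathrm f}$ of the origin, and
$p_0-p_\infty\le\norm{x(0)}_S^2$ for $x(0)\in\mathbb X_{\mathrm f}$. For such
$x(0)$ and all $k\ge0$, the choice $j=0$ in \eqref{eq:nominal} and
\eqref{eq:key} gives
\begin{align*}
\norm{(\hat x(k),\hat u(k))}&\le\norm{x(0)}_S/\sqrt\lambda,\\
\norm{x(k)}&\le\beta(\norm{x(0)},0)+\gamma(c\norm{x(0)}_S),
\end{align*}
which is Lyapunov stability. Convergence and stability pass by linearity to
$u=\hat u+K(x-\hat x)$ and $y=Cx$. This proves (ii).\hfill$\square$

\end{document}
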